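# Allied sets and amiable subdifferentials: a short proof of the linear estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** J.-P. Penot showed that finitely many closed subsets of a Banach space which are allied at a common point satisfy a local linear estimate for the distance to their intersection, provided the subdifferential is amiable. We give a short proof of this theorem and of its two quantitative forms. It applies Ekeland's principle once, to a single convex function, and then uses the subgradient inequality twice. Amiability is needed only for the product of the sets. The conic and the metric versions are obtained together, and the constant in the metric version is improved.

**Key words:** Alliedness, amiability, linear estimate, normal cone, subdifferential, subtransversality

## 1. Subdifferentials and normals

We work in the axiomatic setting of Penot [11], whose Theorem 3.7 and Propositions 3.8 and 3.9 are the results to be proved. Throughout, $X$ is a real Banach space and $B(x,r)$ is the open ball with center $x$ and radius $r$. Products carry the sum norm, so that their duals carry the maximum norm. We write $d_E=d(\cdot,E)$ for the distance to a set $E$.

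The subdifferential $\partial$ will only be applied to distance functions and to convex Lipschitzian functions, on $X$ and on its finite powers. We need two of the axioms of [11], and we keep their labels.

(S3) For convex $f$, the set $\partial f(x)$ is the subdifferential of convex analysis.

(S5) If $f(y,z)=g(y)+h(z)$, then $\partial f(y,z)\subset\partial g(y)\times\partial h(z)$.

Two sets of normals are attached to a point $x$ of a closed set $E$:
$$N_u(E,x):=\partial d_E(x),\qquad N(E,x):=\mathbb R_+\,\partial d_E(x).$$
The letter $M$ will stand for either $N$ (the conic case) or $N_u$ (the metric case). Since $d_{E\times F}(x,y)=d_E(x)+d_F(y)$, axiom (S5) gives in both cases
$$M(E\times F,(x,y))\subset M(E,x)\times M(F,y).\tag{1}$$

From now on $S_1,\dots,S_k$ are closed subsets of $X$ with a common point $x_0$, and
$$S:=S_1\cap\dots\cap S_k,\qquad P:=S_1\times\dots\times S_k\subset X^k,\qquad \Delta x:=(x,\dots,x)\in X^k.$$
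Thus $\|\Delta x\|=k\|x\|$ and $d(\Delta x,P)=\sum_j d(x,S_j)$. The property under study is

(LE) there is $a>0$ such that $d(x,S)\le a\sum_{j=1}^k d(x,S_j)$ for all $x$ near $x_0$.

It is also known as the metric inequality, linear coherence or subtransversality. See Ioffe [7], Jourani [8] and Ngai and Théra [10] for its role in subdifferential calculus, and Kruger, Luke and Thao [9] for its history.

## 2. Amiable subdifferentials

**Definition 2.1.** ([11], Definition 2.12) *Let $E$ be a closed subset of a Banach space $Z$. The subdifferential $\partial$ is **$M$-amiable** for $E$ if the following holds. Whenever a convex function $f$ on $Z$, Lipschitzian with rate $1$, attains its infimum over $E$ at $v\in E$, and $\delta>0$, there are*
$$y\in E\cap B(v,\delta),\quad z\in B(v,\delta),\quad y^*\in M(E,y),\quad z^*\in\partial f(z)\quad\text{with}\quad\|y^*+z^*\|\le\delta .$$
*It is **exactly** $M$-amiable for $E$ if one can always take $y=z=v$ and $y^*+z^*=0$.*

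The terms used in [11] are *amiable* for $M=N$ and *metrically amiable* for $M=N_u$. For instance, exact penalization and the sum rule [2] show that the Clarke subdifferential is exactly metrically amiable for every closed set.

Two alternative hypotheses are treated separately in [11]. Each of them implies the one we shall use.

**Lemma 2.2.** *If $\partial$ is exactly $M$-amiable for $P$, or $M$-amiable for $X\times P$, then it is $M$-amiable for $P$.*

*Proof.* The first case is trivial. In the second, let $f$ and $v$ be as in Definition 2.1 with $E=P$. Apply the hypothesis to the function $(x,z)\mapsto f(z)$ at the point $(0,v)$. By (1) and (S3), the components in $X^k$ and $(X^k)^*$ of the resulting points and functionals have the required properties. $\square$

Our only outside tool is Ekeland's principle, in the following weak form.

**Lemma 2.3.** ([5]) *Let $h$ be a continuous nonnegative function on a Banach space and let $E$ be a nonempty closed subset. For any $\varepsilon>0$ and $\beta>\inf_E h$ there is $v\in E$ such that $h(v)<\beta$ and $h+\varepsilon\|\cdot-v\|$ attains its infimum over $E$ at $v$.*

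## 3. Allied sets

**Definition 3.1.** ([11], Definition 3.1) *The sets $S_1,\dots,S_k$ are **$M$-allied** at $x_0$ if, for any sequences $x_{j,n}\to x_0$ in $S_j$ and $x_{j,n}^*\in M(S_j,x_{j,n})$,*
$$\Big\|\sum_j x^*_{j,n}\Big\|\to0\quad\Longrightarrow\quad\max_j\|x^*_{j,n}\|\to0 .$$

Again, one says *allied* for $M=N$ and *metrically allied* for $M=N_u$. The following statement contains both versions of Theorem 3.7 of [11].

**Theorem 3.2.** *If $\partial$ is $M$-amiable for $P$ and the closed sets $S_1,\dots,S_k$ are $M$-allied at $x_0$, then* (LE) *holds.*

We shall deduce it from a quantitative statement.

**Proposition 3.3.** *Suppose $\partial$ is $M$-amiable for $P$. Let $a,r>0$ and $t\in\,]0,1[$ be such that, for all $x_j\in S_j\cap B(x_0,r)$ and $x_j^*\in M(S_j,x_j)$,*
$$\Big\|\sum_j x_j^*\Big\|<t/a\quad\Longrightarrow\quad\max_j\|x_j^*\|<t.\tag{2}$$
*Then, with $s:=r/(1+\max(1,a^{-1}))$,*
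$$d(u,S)\le a\sum_{j=1}^k d(u,S_j)\qquad\text{whenever }\|u-x_0\|\le s.\tag{3}$$

The idea is to take an almost nearest point of $P$ to $\Delta u$, for a suitable norm, and to show that it lies on the diagonal.

*Proof.* Suppose $\|u-x_0\|\le s$ and $a\,d(\Delta u,P)<\rho:=d(u,S)$. Fix $\varepsilon>0$ so small that $c:=t/a-3k\varepsilon$ and $\lambda:=t+3\varepsilon$ satisfy
$$c>0,\qquad\lambda+\varepsilon\le1,\qquad\lambda\,d(\Delta u,P)<c\rho .$$
For $z\in X^k$ set
$$h(z):=\inf_{x\in X}\big(c\|x-u\|+\lambda\|z-\Delta x\|\big).$$
This function is nonnegative, convex and Lipschitzian with rate $\lambda$. Translating the variable in the infimum gives $h(z+\Delta x)\le h(z)+c\|x\|$ for all $z$ and $x$. Taking $x=u$ in the infimum gives $\inf_Ph<c\rho$.

By Lemma 2.3 there is $v\in P$ with $h(v)<c\rho$ at which the function
$$f:=h+\varepsilon\|\cdot-v\|$$
attains its infimum over $P$. This $f$ is convex and Lipschitzian with rate $1$. Choose a sequence $(w_n)$ in $X$ with
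$$c\rho>\gamma_n:=c\|w_n-u\|+\lambda\|v-\Delta w_n\|\longrightarrow h(v).$$
Since $a<\lambda/c$, we have for each $j$
$$\min(1,a)\|v_j-u\|\le\|w_1-u\|+a\|v_j-w_1\|\le\gamma_1/c<\rho\le s,$$
so that $v_j\in B(x_0,r)$.

Let $\delta\in\,]0,\varepsilon]$ be so small that $B(v_j,\delta)\subset B(x_0,r)$ for each $j$, and let $y,z,y^*,z^*$ be given by amiability. For all $x\in X$,
$$\langle z^*,\Delta x\rangle\le f(z+\Delta x)-f(z)\le(c+k\varepsilon)\|x\| .$$
Hence $\|\sum_jz_j^*\|\le c+k\varepsilon$, and so $\|\sum_jy_j^*\|\le c+2k\varepsilon<t/a$. By (1) and (2) we get $\|y^*\|<t$, whence $\|z^*\|<t+\varepsilon$. The subgradient inequality now gives
$$f(z)\le f(\Delta x)+(t+\varepsilon)\|z-\Delta x\|\qquad(x\in X).$$
Letting $\delta\to0$, we may replace $z$ by $v$ in this inequality. Since $f(v)=h(v)$ and $f(\Delta x)\le c\|x-u\|+\varepsilon\|v-\Delta x\|$, we obtain
$$h(v)\le c\|x-u\|+(\lambda-\varepsilon)\|v-\Delta x\|\qquad(x\in X).$$

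For $x=w_n$ this reads $\varepsilon\|v-\Delta w_n\|\le\gamma_n-h(v)$, and the right side tends to $0$. Thus $(w_n)$ converges to each of the points $v_j\in S_j$. Its limit $w$ therefore belongs to $S$, and
$$c\rho\le c\|w-u\|=\lim_n\gamma_n=h(v)<c\rho,$$
a contradiction. $\square$

*Proof of Theorem 3.2.* Take $t=1/2$. If (2) failed with $a=n$ and $r=1/n$ for every $n\ge1$, there would be $x_{j,n}\in S_j\cap B(x_0,1/n)$ and $x_{j,n}^*\in M(S_j,x_{j,n})$ with
$$\Big\|\sum_jx_{j,n}^*\Big\|<\frac1{2n},\qquad\max_j\|x_{j,n}^*\|\ge\frac12 .$$
Alliedness excludes this, so Proposition 3.3 applies. $\square$

The quantitative results of [11] follow as well.

**Corollary 3.4.** *Let $a,r>0$ and suppose $\partial$ is $M$-amiable for $X\times P$ or exactly $M$-amiable for $P$. Then* (3) *holds in each of the following cases, where $x_j$ ranges over $S_j\cap B(x_0,r)$ and $x_j^*$ over $M(S_j,x_j)$:*

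*(a) $M=N_u$ and, for some $t\in\,]0,1[$, $\max_j\|x_j^*\|\ge t$ implies $\|\sum_jx_j^*\|\ge t/a$;*

*(b) $M=N$, and $\max_j\|x_j^*\|\ge1$ implies $\|\sum_jx_j^*\|\ge1/a$.*

*Proof.* By Lemma 2.2, $\partial$ is $M$-amiable for $P$. The condition in (a) is the contrapositive of (2). The condition in (b), applied to the normals $2x_j^*$, gives (2) with $t=1/2$. $\square$

Case (b) is Proposition 3.9 of [11]. Case (a) is Proposition 3.8 of [11], with the constant $a/t$ lowered to $a$. In both cases our radius $s$ exceeds the bound $r/(2+a^{-1})$ required in the proofs given there.

**Example.** For $a\ge1$ the constant in (3) cannot be lowered. Take the Clarke subdifferential and two lines $S_1,S_2$ through $x_0=0$ in the Euclidean plane, meeting at an angle $\theta\in\,]0,\pi/2]$. Their normals satisfy $\|x_1^*+x_2^*\|\ge\sin\theta\,\max_j\|x_j^*\|$, so (2) holds with $a=1/\sin\theta$. Equality holds in (3) at every $u\in S_1$.

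## 4. Relations with earlier proofs

The function $h$ has a geometric meaning. One has $h(z)=\nu(z-\Delta u)$, where
$$\nu(z):=\inf_{x\in X}\big(c\|x\|+\lambda\|z-\Delta x\|\big)$$
is an equivalent norm on $X^k$. Its dual unit ball is described by the two constraints
$$\Big\|\sum_jz_j^*\Big\|\le c,\qquad\max_j\|z_j^*\|\le\lambda .$$
These bound the two quantities which alliedness compares. By (2), a normal which obeys the first constraint leaves slack in the second, and this slack forces $v$ onto the diagonal.

The closest argument is Penot's own [11]. It applies Ekeland's principle to $\sum_j\|x-x_j\|$ on $X\times P$ with a weighted metric. Under exact amiability, it then eliminates $x$ through a performance function and computes subgradients by the marginal function, sum and chain rules of convex analysis. Under approximate amiability, a second computation is made with a rescaled variable. Our $h$ is adapted from that performance function. The difference is that $h$ is centered at $u$ and is formed *before* Ekeland's principle is used. Its value then locates $v$, and two evident inequalities replace the computation of subgradients. The weights, the rescaling and the separation into cases all disappear.

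For Fréchet normals in Asplund spaces, criteria of this kind are given in [10] and in the book [12]. The usual short derivation in that setting works with the function $\sum_jd_{S_j}$ on $X$. It rests on three substantial results: a decrease principle, a fuzzy sum rule for nonconvex functions, and an approximate projection theorem turning subgradients of $d_{S_j}$ outside $S_j$ into normals. The first and the third each involve a variational argument, and the second is not among the hypotheses of Theorem 3.2. None of the three is needed above.

Another route minimizes over $P$ a coupling function such as $\|x_1-x_2\|$. It appears in Drusvyatskiy, Ioffe and Lewis [4], in the primal criteria of Apostolov, Bivas and Ribarska [1], and in the separation theorems of Zheng and Ng [14] and of Cuong and Kruger [3]. The last paper stresses the role of the choice of product norm. To reach (LE) from a condition on normals in this way, one computes the subdifferential of the perturbed coupling function and controls the displacement of the Ekeland point. One then transfers the estimate from $X^k$ back to $X$, a step which enlarges the constant (see [1], Theorem 3.5). Building the term $c\|x-u\|$ into $h$ removes these steps. Some of these works, as well as [9], also treat conditions finer than alliedness, which we do not consider.

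The separate devices are classical. Replacing an intersection by a product and a diagonal is the method of Pierra [13]. Penalizing the distance to the starting point is the device of Hiriart-Urruty's finite-dimensional proof of the variational principle [6]. What we have not found elsewhere is their combination in the single function $h$, and the resulting proof of Proposition 3.3.
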